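# Competitive Distribution Estimation under Rényi and Smooth $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Under KL loss, one estimator learns every discrete distribution, over any alphabet, nearly as well as a genie that knows the distribution but must treat equally frequent symbols alike. We determine how much of this phenomenon is due to the loss, for Poisson samples of mean size $n$.

Consider the $f$-divergences whose generator is strictly convex, differentiable, finite at zero, and of polynomial growth. Among them, KL divergence is, up to scale, the only one whose regret vanishes uniformly over the alphabet size. Over $n$ symbols, the regret is polynomially small exactly when $f(t)$ is a multiple of $t\log t$ plus a polynomial, and is $\Omega(1/\log n)$ otherwise.

For Rényi divergence of each fixed order $\alpha$, we find the min-max regret, capped at one, up to constant factors. The result covers all alphabet sizes $k$ when $\alpha\ge1$, and $k\le n$ when $\alpha<1$. At $k=n$, the regret has order $n^{-1/\alpha}\log n$ for integers $\alpha\ge2$, and $(\log n)^{-\min\{1,2\alpha\}}$ for non-integers. The main upper bound is doubly competitive: it improves further on simple distributions.

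## 1 Introduction

**Distribution estimation** Let $p$ be an unknown distribution over $[k]$. We observe a sample of size $N\sim\mathrm{Poi}(n)$, so the multiplicities $N_x\sim\mathrm{Poi}(np_x)$ are independent. The symbols appearing $\mu$ times form *class* $\mu$, of size $\Phi_\mu$. The number of occupied classes, including class $0$, is $D_\Phi\le1+\sqrt{2N}$.

An estimator maps the multiplicities to a distribution $\hat p$. Its loss $\mathcal L(p,\hat p)$ will be a Rényi divergence or an $f$-divergence,
$$D_\alpha(p\|q):=\frac1{\alpha-1}\log\sum_xp_x^\alpha q_x^{1-\alpha},\qquad D_f(p\|q):=\sum_xq_xf(p_x/q_x),$$
where $D_1$ is the KL divergence.

**Two genies** A distribution is *natural* for a sample if it is constant on each class. An estimator is *equivariant* if relabeling the sample relabels its output in the same way. Following [2], define the regrets
$$r^{\rm nat}(p,\hat p):=\mathbb E\Big[\mathcal L(p,\hat p)-\min_{q\text{ natural}}\mathcal L(p,q)\Big],$$
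$$r^{\rm perm}(p,\hat p):=\mathbb E\,\mathcal L(p,\hat p)-\inf_{\hat q\text{ equivariant}}\mathbb E\,\mathcal L(p,\hat q).$$
The second benchmark is the risk of a genie that knows $p$ up to a permutation. Equivariant estimators have natural outputs, so $r^{\rm perm}\le r^{\rm nat}$. Let $R^{\rm nat}(n,k)$ and $R^{\rm perm}(n,k)$ be the corresponding values of $\inf_{\hat p}\sup_p$, with a subscript indicating the loss.

**Previous works** For KL loss, Orlitsky and Suresh [2], building on [3], showed that $R^{\rm nat}_1=\tilde\Theta(\min\{k,\sqrt n\}/n)$. Hao and Orlitsky [1] made the guarantee doubly competitive, with an excess loss of $\tilde{\mathcal O}(D_\Phi/n)$; see also [5]. Han, Niles-Weed, Shen, and Wu [4] showed that $R_1^{\rm perm}$ is $\min\{k,n^{1/3}\}/n$ up to powers of $\log(nk)$. For $\ell_1$ loss and no prescribed alphabet, Valiant and Valiant [6] obtained a regret that vanishes only polylogarithmically.

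These results leave open which losses admit fast, alphabet-free guarantees. Classical theory suggests that smoothness should suffice. For fixed $k$ and probabilities bounded away from zero, sufficiently smooth $f$-divergences have the same first-order min-max risk, up to the factor $f''(1)$ [7]. We show that their competitive behavior differs sharply.

## 2 New Results

The effect of the Rényi order is captured by
$$\kappa_\alpha(K):=\begin{cases}K^{1-1/\alpha}\log n&\text{if }\alpha\text{ is an integer},\\ K/(\log n)^{\min\{1,2\alpha\}}&\text{otherwise.}\end{cases}$$
Our first result is a doubly-competitive guarantee for every order.

**Theorem 1.** *Fix $\alpha>0$ and $\varepsilon\in(0,1/2]$. There are constants $C_0,C$ and an estimator $\hat p$, depending on $\alpha,\varepsilon,n$, with the following property. For all sufficiently large $n$, all $k$ (with $k\le n$ if $\alpha<1$), and all $p$,*
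$$r_\alpha^{\rm nat}(p,\hat p)\le\frac Cn\Big(\mathbb E[D_\Phi]+\kappa_\alpha(K)+n^\varepsilon\Big),\qquad K:=\Big|\Big\{x\in[k]:p_x\le \frac{C_0\log n}n\Big\}\Big|.$$

The second result determines the min-max regret with no logarithmic gap.

**Theorem 2.** *Fix $\alpha>0$. For all sufficiently large $n$ and all $k\ge2$ (with $k\le n$ if $\alpha<1$),*
$$\min\{R_\alpha^{\rm nat}(n,k),1\}=\Theta_\alpha\Big(\frac{\min\{k,\ \sqrt n+\kappa_\alpha(k),\ n\}}n\Big).$$
*If $k\le n$ and $\kappa_\alpha(k)\ge C_1\sqrt n$ for a suitable $C_1=C_1(\alpha)$, then also $R^{\rm perm}_\alpha(n,k)=\Theta_\alpha(\kappa_\alpha(k)/n)$.*

Two consequences follow by substitution.

**Corollary 1.** *For $k=n$ and fixed $\alpha\ne1$, the min-max regret against either genie has order*
$$\begin{cases}n^{-1/\alpha}\log n&\text{for }\alpha=2,3,\dots,\\ 1/\log n&\text{for non-integer }\alpha\ge1/2,\\ 1/(\log n)^{2\alpha}&\text{for }\alpha<1/2.\end{cases}$$

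**Corollary 2.** *For an integer $\alpha\ge2$, $R^{\rm nat}_\alpha(n,k)\to0$ if and only if $k=o((n/\log n)^{\alpha/(\alpha-1)})$. For a non-integer $\alpha>1$, the condition is $k=o(n\log n)$.*

The role of the integers reflects a more general classification. Call $f:[0,\infty)\to\mathbb R$ *regular* if it is continuous, strictly convex, continuously differentiable on $(0,\infty)$, of at most polynomial growth, and $f(1)=0$. This covers the KL, $\chi^2$, squared Hellinger, Jensen-Shannon, and triangular divergences.

The *degree* $m$ of $f$ is the degree of
$$g(t):=tf'(t)-f(t)$$
if $g$ is a polynomial, and is infinite otherwise. Since $(f/t)'=g/t^2$, the degree is finite exactly when $f$ is a multiple of $t\log t$ plus a polynomial. It equals one exactly when $D_f$ is a multiple of the KL divergence.

**Theorem 3.** *Let $f$ be regular with degree $m$. There are $c,C>0$ such that the following hold for all sufficiently large $n$.*

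1. *If $m=1$, then $R_f^{\rm nat}(n,k)\le C/\sqrt n$ for all $k$.*
2. *If $2\le m<\infty$, then $R_f^{\rm nat}(n,k)\le n^{-c}$ for $k\le n$, and $R_f^{\rm perm}(n,k)\ge c\min\{1,k^{1-1/m}/n\}$ for $\sqrt n\le k\le n^2$.*
3. *If $m=\infty$, then $R_f^{\rm perm}(n,k)\ge c\min\{1,k/(n\log n)\}$ for $\sqrt n\le k\le n^2$.*

*Hence, against either genie, the regret vanishes uniformly in $k$ if and only if $m=1$, and is polynomially small at $k=n$ if and only if $m<\infty$.*

For example, squared Hellinger distance equals $2-2e^{-D_{1/2}/2}$, an increasing 1-Lipschitz function of $D_{1/2}$. The estimator in Theorem 1 is natural, so Theorems 1 and 3 show that the Hellinger regret at $k=n$ is $\Theta(1/\log n)$.

**Scope** The new rates concern losses other than KL. We do not determine $R_\alpha^{\rm perm}$ in general, or the best exponent in the upper bound of Theorem 3(2). The $\ell_1$ distance and reverse KL divergence are not regular.

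**Related techniques** An integer/non-integer dichotomy, with the exponent $1-1/\alpha$, is known for estimating Rényi entropy [8]. Formulas for integer moments within a class go back to Good [9], and power sums of unseen symbols are studied in [10]. We use polynomial approximation and moment matching in the spirit of [11, 12], and high-frequency perturbations as in deconvolution [13]. Smoothing prevalences and taking their ratio follows [1, 3]. A deterministic relative of Theorem 3 is the characterization of KL as the only $f$-divergence that is also a Bregman divergence [14].

## 3 Outline

Section 4 constructs the estimator and proves Theorem 1. Section 5 proves Theorem 2, and Section 6 proves Theorem 3.

Throughout, $n$ is sufficiently large, and
$$\ell:=\log n,\quad\beta:=1/\alpha,\quad\theta_x:=np_x,\quad P_\theta(\mu):=e^{-\theta}\theta^\mu/\mu!,\quad\phi_\mu:=\mathbb E[\Phi_\mu].$$
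Positive constants $c,C$ may change between occurrences and depend only on $\alpha,\varepsilon$, or on $f$. Constants written $C_\alpha$ depend on $\alpha$ alone.

We use three standard facts from [16]. Rényi divergence is convex in its second argument, is nondecreasing in $\alpha$, and satisfies $D_\alpha(p\|q)=\frac\alpha{1-\alpha}D_{1-\alpha}(q\|p)$ for $\alpha<1$. The last two give
$$D_\alpha(p\|q)\ge\min\{1,\alpha\}\sum_x(\sqrt{p_x}-\sqrt{q_x})^2.\tag{1}$$

## 4 Proof of Theorem 1

**Proof sketch** The natural genie needs only the average of $\theta_x^\alpha$ over each class. Good's formula estimates this average from $\Phi_{\mu+\alpha}$, which is observable when $\alpha$ is an integer. Otherwise we interpolate between prevalences. At high multiplicities, interpolation has negligible bias, and smoothing reduces the cost to a constant per occupied class on average. At low multiplicities, the singularity of $\theta^\alpha$ at zero creates the term $\kappa_\alpha(K)$.

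### The Genie's Distribution

For each occupied class, let
$$S_\mu:=\sum_{x:N_x=\mu}\theta_x^\alpha,\qquad u_\mu:=\frac{S_\mu}{\Phi_\mu},\qquad U:=\sum_\mu\Phi_\mu u_\mu^\beta,\qquad q^*_x:=\frac{u_{N_x}^\beta}U.$$
By the power-mean inequality, $U\ge n$ for $\alpha\ge1$ and $U\le n$ for $\alpha\le1$. Every natural $q$ satisfies $\sum_x p_x^\alpha q_x^{1-\alpha}=(U/n)^\alpha\sum_x(q_x^*)^\alpha q_x^{1-\alpha}$. This gives a form of Sibson's identity [15], which also holds at $\alpha=1$:
$$D_\alpha(p\|q)-D_\alpha(p\|q^*)=D_\alpha(q^*\|q).\tag{2}$$
Thus $q^*$ is the genie's choice.

We will estimate $u_\mu$ by some $v_\mu>0$, and set $V:=\sum_\mu\Phi_\mu v_\mu^\beta$ and $q_x:=v_{N_x}^\beta/V$. Define
$$d(u,v):=\beta\int_v^u(u-t)t^{\beta-2}\,dt,\qquad\Delta_\mu:=\Phi_\mu d(u_\mu,v_\mu),\qquad\Delta:=\sum_\mu\Delta_\mu,$$
with $\Delta_\mu=0$ for empty classes. We have $d(0,v)=v^\beta$, and by homogeneity,
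$$d(u,v)\le C_\alpha(u-v)^2\cdot\begin{cases}v^{\beta-2}&\text{if }\alpha\ge1/2,\\ \max\{u,v\}^{\beta-2}&\text{if }\alpha<1/2.\end{cases}\tag{3}$$

**Lemma 1.** *If $\alpha\ge1$, then $D_\alpha(q^*\|q)\le\Delta/U$. If $\alpha<1$ and $(\beta-1)\Delta\le U/2$, then $D_\alpha(q^*\|q)\le2\Delta/U$.*

*Proof.* For $\alpha=1$, use $\log(V/U)\le V/U-1$. Otherwise let $T:=\sum_\mu\Phi_\mu u_\mu v_\mu^{\beta-1}$ and $U':=U+(1-\beta)\Delta$. Evaluating the integral gives
$$T+(\alpha-1)V=\alpha U',\qquad D_\alpha(q^*\|q)=\frac1{\alpha-1}\log\frac{TV^{\alpha-1}}{U^\alpha}.$$
By the weighted AM-GM inequality, $TV^{\alpha-1}\le U'^\alpha$ for $\alpha>1$, and the reverse holds for $\alpha<1$. In both cases the divergence is at most $\log(U'/U)/(1-\beta)$, which implies the claims. □

### A Typical Sample

Let $L:=\lfloor\varepsilon\ell/100\rfloor$ and $\Lambda:=e^{4L}$. Then $\Lambda^7\le n^\varepsilon$, while $e^{L/10}$ exceeds any fixed power of $\ell$.

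Choose a large constant $a=a(\alpha)$, and a constant $\eta\le1/8$ small enough that $(4\eta)^L\le n^{-5}$. One more smallness condition on $\eta$, depending only on $\alpha$, appears in the final step. Put
$$\mu_0:=(a/\eta)^2\ell,\qquad M:=4\mu_0=:C_0\ell,\qquad I_\mu:=\big[\mu-a\sqrt{\mu\ell},\ \mu+a\sqrt{\mu\ell}\big].$$
A class is *low* if $\mu\le\mu_0$ and *high* otherwise. A symbol is *rare* if $\theta_x\le M$, so there are $K$ rare symbols. Let $S'_\mu$ be the part of $S_\mu$ due to rare symbols.

The Chernoff bound gives $P_\theta(\nu)\le e^{-(\sqrt\nu-\sqrt\theta)^2}$, and $P_\theta(\nu)\le\theta P_\theta(\nu-1)$ for $\nu\geq1$. For large $a$, it follows that
$$P_\theta(\nu)\le\theta\, n^{-2\alpha-20}\tag{4}$$
in each of two situations:

- $\nu\le2\mu_0$ and $\theta>M$;
- $\mu$ is high, $\theta\notin I_\mu$, and $\mu\le\nu\le\mu+\sqrt{\mu\ell}$.

As $\sum_x\theta_x=n$, these probabilities have a negligible sum over $x$, whatever $k$ is.

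By Bernstein's inequality, a sum $Z=\sum_xz_x(N_x)$ with $|z_x|\le H$ satisfies
$$|Z-\mathbb EZ|\le C\Big(\sqrt{\ell\textstyle\sum_x\mathbb E\,z_x(N_x)^2}+H\ell\Big)\tag{5}$$
with probability at least $1-n^{-3}$. Let $\mathcal E$ be the event that:

- $N\le2n$, and every occupied class has $\phi_\mu\ge n^{-2}$;
- all symbols in low classes are rare, and all symbols in a high class $\mu$ have $\theta_x\in I_\mu$;
- inequality (5) holds for the $\mathcal O(n)$ fixed sums to which we apply it below.

Then $\Pr(\mathcal E^c)=\mathcal O(1/n)$. In particular, on $\mathcal E$,
$$\phi_\mu/2-C\ell\le\Phi_\mu\le2\phi_\mu+C\ell\qquad(\mu\le2n).\tag{6}$$

### Low Multiplicities and Integer Orders

Let $\tau:=M^\alpha$ and $s_\mu:=\mathbb E[S_\mu]$. For an integer $\alpha$ and a low class, define
$$\hat S_\mu:=\frac{(\mu+\alpha)!}{\mu!}\Phi_{\mu+\alpha}+\tau,\qquad v_\mu:=\hat S_\mu/\Phi_\mu.$$
Then $\mathbb E\hat S_\mu=s_\mu+\tau$. Both $\hat S_\mu$ and $S'_\mu$ have variance at most $\tau s_\mu$, and $|\mathbb ES'_\mu-s_\mu|\le1$ by (4). Hence
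$$\mathbb E(S'_\mu-\hat S_\mu)^2\le C\tau(s_\mu+\tau).$$
On $\mathcal E$, inequality (3) gives $\Delta_\mu\le C\Phi_\mu^{1-\beta}(S'_\mu-\hat S_\mu)^2\hat S_\mu^{\beta-2}$.

For $\mu=0$, we have $\Phi_0\le K$. Also $\hat S_0\ge c(s_0+\tau)$, by (6) and $\tau\ge\ell$. Therefore
$$\mathbb E[\Delta_0;\mathcal E]\le CK^{1-\beta}\tau(s_0+\tau)^{\beta-1}\le CK^{1-\beta}\ell.$$

For $\mu\ge1$, inequality (6) gives $\hat S_\mu\ge c(s_\mu+\tau)/\ell$. Split the symbols at $\theta=(1+K)^{-1/(1+\alpha)}$, and use $P_\theta(\mu)\le\theta$ below this threshold. This yields
$$\phi_\mu\le(1+K)^{\alpha/(1+\alpha)}(1+s_\mu).$$
With $Y:=(1+K)^{1-\beta}$, these classes thus contribute at most $\ell^CY^{\alpha/(1+\alpha)}\le Y+\ell^{C(1+\alpha)}$ in total. Consequently,
$$\sum_{\mu\le\mu_0}\mathbb E[\Delta_\mu;\mathcal E]\le C\kappa_\alpha(K)+\Lambda^4.\tag{7}$$

### Low Multiplicities and Non-Integer Orders

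Let $\delta:=\ell^{-\alpha}$. We need an approximation of $\theta^\alpha$ whose error decays away from zero.

**Lemma 2.** *There is a polynomial $Q(\theta)=\sum_{j<2L}Q_j\theta^j$ with $|Q_j|\le C\,36^LM^{\alpha-j}$ and*
$$|Q(\theta)-\theta^\alpha|\le C\delta e^{-c\theta}\qquad(0\le\theta\le M).$$

*Proof.* Let $T_L$ be the Chebyshev polynomial, and put $W(\theta):=T_L(1-2\theta/M)(1-\theta/M)^L$. Let $Q$ interpolate $\theta^\alpha$ at the zeros of $W$, counted with multiplicity. Deforming the contour in Hermite's remainder formula onto the negative axis gives, for $\theta>0$,
$$|\theta^\alpha-Q(\theta)|=\frac{|\sin\pi\alpha|}\pi|W(\theta)|\int_0^\infty\frac{s^\alpha\,ds}{(s+\theta)W(-s)}.$$
On $[0,M]$ we have $|W(\theta)|\le e^{-L\theta/M}$. Moreover, $W(-s)\ge\frac12(1+2\sqrt{s/M})^L$, so the integral is at most $C(M/L^2)^\alpha\le C\delta$.

A polynomial of degree at most $2L$ bounded by one on $[0,1]$ is bounded by $(3+\sqrt8)^{2L}\le36^L$ on the unit circle, by Bernstein's growth lemma. Cauchy's estimate now bounds the coefficients. □

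Define
$$\tilde S_\mu:=\sum_{j<2L}Q_j\frac{(\mu+j)!}{\mu!}\Phi_{\mu+j},$$
and let $v_\mu$ be $\tilde S_\mu/\Phi_\mu$ clipped to $[\delta,M^\alpha]$.

The mean of $\tilde S_\mu$ is $\sum_xP_{\theta_x}(\mu)Q(\theta_x)$. By Lemma 2 and (4), it differs from $\mathbb ES'_\mu$ by at most $C\delta\rho_\mu\phi_\mu+1$, where
$$\rho_\mu:=\frac1{\phi_\mu}\sum_{x\text{ rare}}P_{\theta_x}(\mu)e^{-c\theta_x}\le1.$$
The weights in $\tilde S_\mu$ are bounded by $H:=C\,36^LM^\alpha$. A rare symbol contributes at most $2LH^2P_{\theta_x}(\mu)$ to the sum of second moments, and the others are negligible by (4). Apply (5) to $\tilde S_\mu$ and $S'_\mu$, and use (6). On $\mathcal E$, every occupied low class satisfies
$$|\tilde S_\mu/\Phi_\mu-u_\mu|\le C\delta\rho_\mu+\Lambda/\sqrt{\Phi_\mu}.\tag{8}$$

Since $u_\mu\le M^\alpha$, clipping increases the error only if $u_\mu\le v_\mu=\delta$. At least one of the following cases therefore applies.

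**Case 1:** $u_\mu\le v_\mu=\delta$. Then $\Delta_\mu\le\Phi_\mu\delta^\beta=\Phi_\mu/\ell$.

**Case 2:** $|u_\mu-v_\mu|\le2\Lambda/\sqrt{\Phi_\mu}$. Then (3) gives $\Delta_\mu\le\ell^C\Lambda^2\le\Lambda^3$.

**Case 3:** $|u_\mu-v_\mu|\le C\delta\rho_\mu$. For $\alpha\ge1/2$, inequality (3) gives $\Delta_\mu\le C\Phi_\mu/\ell$. For $\alpha<1/2$, together with Jensen's inequality, it gives
$$\Delta_\mu\le C\delta^2\rho_\mu\Phi_\mu(1+u_\mu^\beta)\le C\delta^2\sum_{x:N_x=\mu}\rho_\mu(1+\theta_x).$$

To sum the last bound, use $\theta_x\le2N_x+(\theta_x-2N_x)_+$ and $\Pr(N_x\le\theta_x/2)\le e^{-\theta_x/8}$:
$$\sum_{x\text{ rare}}\mathbb E[\rho_{N_x}(1+\theta_x)]\le\sum_{x\text{ rare}}\Big((1+2\theta_x)e^{-c\theta_x}+\theta_xe^{-\theta_x/8}\Big)\le CK.$$
The low classes contain at most $K$ symbols on $\mathcal E$, so (7) holds for non-integer orders too. The three cases also give the deterministic bound
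$$\sum_{\mu\le\mu_0}\Delta_\mu=o(n)\qquad\text{on }\mathcal E,\text{ if }k\le n.\tag{9}$$

### An Estimator for High Multiplicities

Fix a high class $\mu$. Write $\phi:=\phi_\mu$ and $h:=\lfloor\sqrt{\mu/\mu_0}\rfloor$, and define
$$F(z):=\sum_xP_{\theta_x}(\mu)(\theta_x/\mu)^z,\qquad Y_j:=\frac{(\mu+j)!}{\mu!\,\mu^j}\Phi_{\mu+j}.$$
Then $\mathbb EY_j=F(j)$. Our target is $\bar u_\mu:=\mathbb E[S_\mu]/\phi=\mu^\alpha F(\alpha)/F(0)$. We estimate $F$ by averaging $h$ Newton interpolants,
$$\hat F(z):=\frac1h\sum_{r=0}^{h-1}\sum_{i=0}^L\binom{(z-r)/h}{i}\sum_{j=0}^i(-1)^{i-j}\binom ijY_{r+jh}.$$
If $\Phi_\mu=1$ or $\hat F(0)\le0$, set $v_\mu:=\mu^\alpha$. Otherwise, let $v_\mu$ be $\mu^\alpha\hat F(\alpha)/\hat F(0)$ clipped to $\{\theta^\alpha:\theta\in I_\mu\}$.

On $\mathcal E$, both $u_\mu$ and $v_\mu$ lie in this interval. Hence $|u_\mu-v_\mu|\le C\mu^\alpha/h$, and
$$d(u_\mu,v_\mu)\le C_\alpha\mu^{1-2\alpha}(u_\mu-v_\mu)^2\le C_\alpha\eta^2\mu_0.\tag{10}$$

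**Lemma 3.** *On $\mathcal E$, if $\Phi_\mu\ge2$ and $\phi\ge1/\ell$, then*
$$|v_\mu-u_\mu|\le|u_\mu-\bar u_\mu|+C\mu^\alpha\zeta/h,\qquad\zeta:=\Lambda/\sqrt{\phi h}.$$

*Proof.* For complex $|t|\le\alpha+2$, we have $|\binom ti|\le C_\alpha2^i$. Thus for $z\in[0,\alpha]$, the coefficient of each $Y_j$ in $\hat F(z)$ has magnitude at most $C4^L/h$. By Cauchy's estimate, its derivative in $z$ has magnitude at most $C4^L/h^2$. All indices used satisfy $j<(L+1)h\le\sqrt{\mu\ell}$, and the weight in $Y_j$ is at most $e^{j^2/\mu}\le e^L$.

We first bound the bias. For $\theta\in I_\mu$, the ratio $y:=\theta/\mu$ satisfies $|y-1|\le\eta/h$, so $|y^h-1|\le2\eta$. Substituting $y^j$ for $Y_j$ turns the $r$-th interpolant into
$$y^r\sum_{i\le L}\binom{(z-r)/h}i(y^h-1)^i.$$
This is a truncated binomial series for $y^z$, with error at most $C(4\eta)^L$. Symbols outside $I_\mu$ are covered by (4). Since $\phi\le n$, we obtain $|\mathbb E\hat F(z)-F(z)|\le n^{-3}$.

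The same split shows that $\phi_{\mu+j}\le e^L\phi$ for each index used. Put $G:=F(\alpha)-F(0)$ and $\hat G:=\hat F(\alpha)-\hat F(0)$. Applying (5) to $\hat F(0)$ and $\hat G$ gives
$$|\hat F(0)-\phi|\le\Lambda\frac{\sqrt{\phi h}+1}h,\qquad|\hat G-G|\le\Lambda\frac{\sqrt{\phi h}+1}{h^2}.$$
If $\zeta\le1/4$, these errors are at most $2\zeta\phi$ and $2\zeta\phi/h$. As $|G|\le C\phi/h$, we get $|\hat G/\hat F(0)-G/\phi|\le C\zeta/h$, and clipping only moves the estimate toward $u_\mu$. If $\zeta>1/4$, use $|u_\mu-v_\mu|\le C\mu^\alpha/h$. □

### Fluctuations within a Class

Let $\mathbb E_\mu$ denote the average over symbols with weights $P_x/\phi_\mu$, where $P_x:=P_{\theta_x}(\mu)$. Define
$$m_\mu:=\mathbb E_\mu[\theta]=(\mu+1)\frac{\phi_{\mu+1}}{\phi_\mu},\qquad e_\mu:=m_\mu-\mu-1,\qquad o_\mu:=\frac{\phi_\mu}{1+\phi_\mu}.$$
The corresponding variance of $\theta$ is $m_\mu(m_{\mu+1}-m_\mu)$. Let $\sigma_\mu^2$ be the variance of $\theta^\alpha$.

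**Lemma 4.** *For $\mu\ge1$, $\ \mathbb E[\Phi_\mu(u_\mu-\bar u_\mu)^2]\le Co_\mu\sigma_\mu^2$.*

*Proof.* Let $Z:=\sum_x\mathbb 1_{N_x=\mu}(\theta_x^\alpha-\bar u_\mu)$. The left side equals $\int_0^1t^{-1}\mathbb E[Z^2t^{\Phi_\mu}]\,dt$.

Tilting by $t^{\Phi_\mu}$ keeps the indicators independent, with means $P_x^t=tP_x/(1-(1-t)P_x)$. Since $P_x\le1/2$, we have $0\le P_x^t-tP_x\le t(1-t)P_x$. As $\mathbb EZ=0$, the tilted mean of $Z$ has magnitude at most $t(1-t)\phi_\mu\sigma_\mu$. Its tilted variance is at most $2t\phi_\mu\sigma_\mu^2$.

Finally, $\mathbb E\,t^{\Phi_\mu}\le e^{-(1-t)\phi_\mu}$, so the integral is at most
$$\sigma_\mu^2\int_0^1e^{-s\phi_\mu}(2\phi_\mu+s^2\phi_\mu^2)\,ds\le Co_\mu\sigma_\mu^2.\qquad\square$$

**Lemma 5.** *Both summands below are nonnegative, and*
$$\sum_{\mu\ge0}\left(o_{\mu+1}(m_{\mu+1}-m_\mu)+\frac{\phi_\mu e_\mu^2}{(\mu+1)(1+\phi_\mu)(1+\phi_{\mu+1})}\right)\le\sum_{\mu\ge0}o_\mu\le\mathbb E[D_\Phi].$$

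*Proof.* The variance formula shows that $m_\mu$ is nondecreasing. The second summand equals $e_\mu(o_{\mu+1}-o_\mu)$, so the $\mu$-th term is $o_{\mu+1}+o_{\mu+1}e_{\mu+1}-o_\mu e_\mu$. Now telescope, using $e_0\ge-1$ and $o_\mu e_\mu\to0$. The last inequality follows from $o_\mu\le1-e^{-\phi_\mu}\le\Pr(\Phi_\mu>0)$. □

We can now sum over the high classes. Only those with $\mu\le2n$ and $\phi_\mu\ge n^{-2}$ matter. For these, (4) shows that $\mathbb E_\mu$ puts weight at most $n^{-2\alpha-17}$ outside $I_\mu$. It follows that
$$\tfrac12\le\phi_{\mu+1}/\phi_\mu\le2,\qquad\mu^{1-2\alpha}\sigma_\mu^2\le C(m_{\mu+1}-m_\mu+1).$$
Using (10), we bound $\mathbb E[\Delta_\mu;\mathcal E]$ in three cases.

**Case 1:** $\Phi_\mu=1$. The class equals $\{x\}$ with probability at most $P_xe^{1-\phi_\mu}$. The contribution is thus at most
$$C\phi_\mu e^{-\phi_\mu}\frac{\mathbb E_\mu(\theta-\mu)^2}\mu\le C\phi_\mu e^{-\phi_\mu}\Big(m_{\mu+1}-m_\mu+1+\frac{e_\mu^2}{\mu+1}\Big).$$

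**Case 2:** $\Phi_\mu\ge2$ and $\phi_\mu<1/\ell$. The contribution is at most $C\ell\,\mathbb E[\Phi_\mu(\Phi_\mu-1)]\le C\ell\phi_\mu^2\le Co_\mu$.

**Case 3:** $\Phi_\mu\ge2$ and $\phi_\mu\ge1/\ell$. Here $\Phi_\mu\le C\ell^2\phi_\mu$ and $o_\mu\ge1/(2\ell)$. By Lemmas 3 and 4, the contribution is at most
$$Co_\mu(m_{\mu+1}-m_\mu+1)+o_\mu\Lambda^3/\sqrt\mu.$$

The final term is at most $o_\mu$ for $\mu\ge\Lambda^6$, and sums to at most $2\Lambda^6$ over smaller $\mu$. Lemma 5 handles all other terms, giving
$$\sum_{\mu>\mu_0}\mathbb E[\Delta_\mu;\mathcal E]\le C\,\mathbb E[D_\Phi]+2\Lambda^6.\tag{11}$$

### Final Estimator

Let $q^\circ$ be the natural distribution giving equal mass to all occupied classes. Our estimator is
$$\hat p:=(1-1/n)\,q+q^\circ/n.$$
Since $\hat p\ge(1-1/n)q$ and $q_x^*/\hat p_x\le nD_\Phi$,
$$D_\alpha(q^*\|\hat p)\le\min\{D_\alpha(q^*\|q)+2/n,\ \log(nD_\Phi)\}.\tag{12}$$
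An event of probability $\mathcal O(1/n)$ therefore contributes $\mathcal O(\ell/n)$ to the regret. For $\alpha\ge1$, Theorem 1 follows from (2), Lemma 1, (7), (11), and $U\ge n$.

For $\alpha<1$ and $k\le n$, we also need a lower bound on $U$. Let $Z:=\sum_x\theta_x^\alpha(N_x+1)^{1-\alpha}$. Jensen's inequality and $\mathbb E(N_x+1)^{-1}\le1/\theta_x$ give $\mathbb EZ\ge n$. The Poisson Poincaré inequality gives
$$\mathrm{Var}(Z)\le\sum_x\theta_x^{1+2\alpha}\,\mathbb E(N_x+1)^{-2\alpha}\le2n.$$
On $\mathcal E$, Hölder's inequality gives $Z\le U^\alpha(3n)^{1-\alpha}$. Hence $U\ge6^{-\beta}n$ with probability $1-\mathcal O(1/n)$.

By (9) and (10), $\Delta\le o(n)+C_\alpha\eta^2n$ on $\mathcal E$. For small enough $\eta$, the second part of Lemma 1 applies, and Theorem 1 follows as before. □

## 5 Proof of Theorem 2

**Proof sketch** The lower bound has three sources. Distinct multiplicities cost order $1/n$ each. A single unseen symbol of probability about $\ell/n$ accounts for the integer-order term. For other orders, we build two populations of light symbols that the sample cannot distinguish but the genie weights differently.

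### The Upper Bound

Theorem 1 with $\varepsilon=1/2$ gives $R^{\rm nat}_\alpha\le C(\sqrt n+\kappa_\alpha(k))/n$.

For the bound $Ck/n$, take an integer $j\ge\max\{2,\alpha\}$ and let $q_x\propto N_x+j$. The computation of Lemma 1, at order $j$ and with each symbol in its own class, gives
$$D_\alpha(p\|q)\le D_j(p\|q)\le\frac1n\sum_x\frac{\theta_x^j(N_x+j)^{1-j}-j\theta_x+(j-1)(N_x+j)}{j-1}.$$
Since $\mathbb E[1/((N_x+1)\cdots(N_x+j-1))]\le\theta_x^{1-j}$, the expectation is at most $jk/n$.

### A Testing Inequality

Our losses are convex in the estimate, and both genies' risks are invariant under relabeling. Averaging an estimator over relabelings therefore does not increase its worst-case regret. In all lower bounds we may thus assume that $\hat p$ is natural.

Write $U(A):=Uq^*(A)$. Given disjoint sets $A,B$ and a threshold $\varrho>0$, say that $\hat p$ *errs* if
$$\big(\hat p(A)-\varrho\,\hat p(B)\big)\big(U(A)-\varrho\,U(B)\big)\le0.$$
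In that case, merging the symbols within each set and applying Cauchy-Schwarz gives
$$\sum_{x\in A\cup B}\big(\sqrt{q^*_x}-\sqrt{\hat p_x}\big)^2\ge\frac{\big(\sqrt{U(A)}-\sqrt{\varrho\,U(B)}\big)^2}{(1+\varrho)U}.\tag{13}$$
By (1) and (2), this bounds the excess loss from below, up to a constant. The bounds for disjoint pairs add.

### Many Distinct Multiplicities

Let $s:=\lfloor\min\{k/2,c_1\sqrt n\}\rfloor$ and $t_j:=\frac n{2s}\big(\frac12+\frac j{s+1}\big)$ for $j\le s$. Give symbols $2j-1$ and $2j$ the means $t_j\pm\sqrt{t_j}$ in a random order, independently over $j$. All other symbols have probability zero.

The two orders of a pair are within KL divergence $5$ of each other. Hence, with $A=\{2j-1\}$, $B=\{2j\}$, and $\varrho=1$, the estimator fails to order the pair correctly with probability at least an absolute constant.

The function $\theta\mapsto P_\theta(\mu)$ is unimodal, has integral one, and is at most $C/\sqrt\theta$. The means form two sequences with spacing at least $n/(8s^2)$. Thus $\phi_\mu\le C(s^2/n+\sqrt{s/n})$ for $\mu\ge1$. Except with probability $Cc_1^2+o(1)$, all $2s$ symbols appear and the two members of a given pair are alone in their classes.

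On that event $U\le2n$, and an error costs at least $1/(4n)$ in (13). Choosing $c_1$ small and summing over the pairs gives
$$R_\alpha^{\rm nat}\ge c\min\{k,\sqrt n\}/n.$$
It remains to prove $R_\alpha^{\rm nat}\ge c\min\{1,\kappa_\alpha(k)/n\}$ for $\alpha\ne1$ and $k\ge\sqrt n$. From now on, $A$ is the unseen class and $B=\{1\}$.

### One Missing Symbol

Let $\alpha\ge2$ be an integer, $s:=\lfloor\sqrt n/2\rfloor$, and $t:=\log s$. Under hypothesis $i\in\{0,1\}$, a uniformly random set of $s+i$ symbols from $\{2,\dots,k\}$ have mean $t$ each. Symbol $1$ receives the remaining mass, and has the unique largest multiplicity with probability $1-e^{-cn}$.

Under either hypothesis, exactly $s$ of the other symbols appear with probability at least $1/4$. Given this event, their multiplicities have the same law under both hypotheses. The two laws of $N_1$ are at total-variation distance $o(1)$. Any test therefore has error probabilities on this event summing to at least $1/4-o(1)$.

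On this event, $U(A)=0$ under hypothesis $0$. Under hypothesis $1$,
$$U(A)=(k-s-1)^{1-\beta}\,t=:n\omega,\qquad\omega=\Theta(\kappa_\alpha(k)/n).$$
Moreover, $n/2\le U(B)\le n$ and $U\le n+U(A)$. With $\varrho=\min\{1,\omega\}/4$, either error costs at least $c\min\{1,\omega\}$ in (13), as required.

### Two Nearly Indistinguishable Priors

The next lemma serves both the non-integer orders and Theorem 3.

**Lemma 6.** *Let $\psi:[0,\infty)\to\mathbb R$ be continuous, strictly increasing, of polynomial growth, and not affine, with $\psi(1)=0$. There are probability measures $G_0,G_1$ on $(0,\infty)$, with equal means and all moments finite, such that*
$$\int\psi\,dG_0<0<\int\psi\,dG_1.$$
*For $\gamma\le1$, the total-variation distance between the mixtures $\int\mathrm{Poi}(\gamma t)\,dG_i(t)$ is at most $C\gamma^m$ if $\psi$ is a polynomial of degree $m$, and at most $Ce^{-c/\gamma}$ if $\psi$ is not a polynomial.*

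*Proof.* We first construct a signed measure $\nu$ with $\int d\nu=\int t\,d\nu=0$ and $\int\psi\,d\nu>0$, for which
$$E(\gamma):=\sum_\mu\Big|\int P_{\gamma t}(\mu)\,d\nu(t)\Big|$$
obeys the stated bound.

For a polynomial of degree $m\ge2$, take the $m$-th finite difference on $\{1,\dots,m+1\}$. Since $\sum_\mu|\partial_\theta^mP_\theta(\mu)|\le2^m$, we have $E(\gamma)\le(2\gamma)^m$.

Otherwise, $z\mapsto\psi(z^2)$ is an even tempered distribution that is not a polynomial. Its Fourier transform is therefore not supported at the origin. So there are $b>0$ and $\chi\in C_c^\infty((b,\infty))$ for which
$$\varphi(z):=\int\chi(\xi)e^{\mathrm i\xi z}\,d\xi\qquad\text{satisfies}\qquad\int_{\mathbb R}\psi(z^2)\varphi(z)\,dz>0.$$
Let $\nu$ be the image of $\operatorname{Re}\varphi(z)\,dz$ under $z\mapsto z^2$. All its moments exist, and they vanish because $\chi$ vanishes near zero.

For $z=x+\mathrm iy$ with $y\ge0$, two integrations by parts and a direct summation give
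$$|\varphi(z)|\le\frac{C(1+y)^2e^{-by}}{1+x^2},\qquad\sum_\mu|P_{\gamma z^2}(\mu)|=e^{2\gamma y^2}.$$
Shift each integral $\int P_{\gamma z^2}(\mu)\varphi(z)\,dz$ to the line $y=b/(4\gamma)$. This yields $E(\gamma)\le C\gamma^{-2}e^{-b^2/(8\gamma)}\le Ce^{-c/\gamma}$.

Finally, scale $\nu$ down and add atoms at $1/2$ and $2$ to $|\nu|$, so as to obtain a probability measure $G$ with $\int\psi\,dG=0$. This is possible because $\psi(1/2)<0<\psi(2)$. Set $G_0:=G-\nu$ and $G_1:=G+\nu$. □

We turn these measures into priors on $p$, for $k\ge\sqrt n$. Let $\bar t$ be their common mean, fix a positive constant $\lambda_0\le1/(16\bar t)$, and put
$$\gamma:=\min\{c_2k^{-1/m},\ \lambda_0n/k\}\qquad\text{or}\qquad\gamma:=\min\{c_2/\log k,\ \lambda_0n/k\}\tag{14}$$
in the polynomial and non-polynomial cases, respectively.

Let $k_1$ be either $0$ or, when $k\le n$, $\lfloor k/4\rfloor$. Let $k_0:=k-k_1-1$. Prior $i$ is defined as follows.

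- There are $k_0$ *light* symbols with $\theta_x=\gamma T_x$, where the $T_x\sim G_i$ are independent. If $\sum_xT_x>2k\bar t$, which has probability $o(1)$, reset all $T_x$ to zero.
- There are $k_1$ symbols with $\theta_x=1$.
- Symbol $1$ receives the remainder.

Since $\theta_1\ge5n/8$, symbol $1$ has the unique largest multiplicity with probability $1-e^{-cn}$.

Now omit the reset, and replace $N_1$ by an independent Poisson variable of mean $\bar\theta:=n-k_1-k_0\gamma\bar t$. This changes the law of the data by at most $o(1)+C\gamma\sqrt{k/n}=o(1)$ in total variation. By Lemma 6, for small $c_2$ the two modified laws are within distance $1/4$. Consequently,
$$\text{every test between the two priors has error probabilities summing to at least }1/2.\tag{15}$$

### Many Light Symbols

Let $\alpha$ be a non-integer, and take $\psi(t)=t^\alpha-1$. Then $J_i:=\int t^\alpha dG_i$ satisfies $J_0<1<J_1$. Choose $k_1=0$ if $\alpha\ge1/2$, and $k_1=\lfloor k/4\rfloor$ otherwise. In the latter case $k\le n$, so $\gamma=\Theta(1/\ell)$.

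By Chebyshev's inequality, with probability $1-o(1)$ under prior $i$,
$$\Phi_0=\phi+\mathcal O(k^{2/3}),\qquad\theta_1=\bar\theta+\mathcal O(n^{2/3}),\qquad S_0=k_1/e+k_0\gamma^\alpha(J_i+o(1)).$$
By Lemma 6, the same $\phi=\Theta(k)$ serves both priors. We may also assume $U\le Cn$. This is automatic for $\alpha<1$, and for $\alpha>1$ Hölder's inequality gives, with probability $1-o(1)$,
$$U\le\theta_1+k^{1-\beta}\Big(\sum_{x>1}\theta_x^\alpha\Big)^\beta\le n+Ck\gamma.$$

We have $U(A)/U(B)=\Phi_0^{1-\beta}S_0^\beta/\theta_1$. Set
$$\varrho:=\phi^{1-\beta}(k_1/e+k_0\gamma^\alpha)^\beta/\bar\theta.$$
The ratio is at most $(1-c\xi)\varrho$ under prior $0$ and at least $(1+c\xi)\varrho$ under prior $1$, where
$$\begin{cases}\varrho=\Theta(k\gamma/n),\quad\xi=1&\text{if }\alpha\ge1/2,\\ \varrho=\Theta(k/n),\quad\xi=\gamma^\alpha&\text{if }\alpha<1/2.\end{cases}$$
By (13) and (15), the regret is at least $c\varrho\xi^2\ge c\min\{1,\kappa_\alpha(k)/n\}$. This proves the first claim of Theorem 2.

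### The Permutation Genie

Suppose $k\le n$ and $\kappa_\alpha(k)\ge C_1\sqrt n$. This forces $\alpha\ne1$ and $k\ge\sqrt n$. The upper bound follows from $R^{\rm perm}\le R^{\rm nat}$.

For integer $\alpha$, consider the instances with at most one missing symbol constructed above. An equivariant estimator designed for the probability multiset can compute $q^*$ whenever the heavy symbol has the unique largest multiplicity. After the mixing in (12), its risk exceeds the natural genie's by $\mathcal O(1/n)$. The lower bound therefore transfers.

For non-integer $\alpha$ and any $p$, modify the estimator of Section 4. Replace $\tilde S_\mu$ by the constant $\mathbb ES'_\mu$, and lower the clipping level from $\delta$ to $\delta^2$. The result is equivariant, inequality (8) holds without its first term, and the clipping case costs $\Phi_\mu/\ell^2$. Its regret against the natural genie at $p$ is thus at most $C(\sqrt n+k/\ell^2)/n$. Hence
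$$R_\alpha^{\rm perm}\ge R_\alpha^{\rm nat}-C(\sqrt n+k/\ell^2)/n,$$
which suffices for large $C_1$. □

## 6 Proof of Theorem 3

Adding a multiple of $t-1$ to $f$ changes neither $D_f$ nor the degree. We may therefore assume $f'(1)=0$, so that $f\ge0$ and $g(1)=0$.

Strict convexity makes $g$ strictly increasing. The inequalities $f(t)-f(0)\le tf'(t)\le f(2t)-f(t)$ show that $g$ is continuous at zero and has polynomial growth. Part 1 follows from Theorem 1 with $\alpha=1$ and $\varepsilon=1/2$.

### The Lower Bounds

Let $m\ge2$, possibly infinite, and $\sqrt n\le k\le n^2$. Use the priors of Section 5 with $\psi=g$ and $k_1=0$. Let $\lambda:=k\gamma/n\le\lambda_0$. By (14), it suffices to show that $R_f^{\rm perm}\ge c\lambda$.

For $b>0$, define
$$H_i(b):=\int bf(t/b)\,dG_i(t),\qquad\text{so that}\qquad H_i'(b)=-\int g(t/b)\,dG_i(t).$$
The derivative is strictly increasing, negative near zero, and positive near infinity. Hence $H_i$ has a unique minimizer $b_i$, and Lemma 6 gives $b_0<1<b_1$. Let
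$$c_3:=\min_i\{H_i(1)-H_i(b_i)\}>0.$$
This constant does not depend on $\lambda_0$.

**The estimator** Suppose a natural estimator assigns $\hat b\gamma/n$ to each unseen symbol, and set $\hat b=1$ if there are none. Since $f\ge0$, its loss is at least $\lambda\hat H(\hat b)$, where
$$\hat H(b):=\frac1k\sum_{x\text{ light and unseen}}bf(T_x/b),$$
extended to $b=0$ by its limit.

Under prior $i$, $\hat H(b)\to H_i(b)$ in probability for each $b>0$, because $k\to\infty$ and $\gamma\to0$. By convexity, the convergence is uniform on compact intervals. Therefore $\inf\hat H\to H_i(b_i)$, and the infimum over the side of $1$ not containing $b_i$ tends to $H_i(1)$.

Apply (15) to the test $\hat b\ge1$. The estimator's risk, averaged over the two priors, is at least
$$\lambda\Big(\frac{H_0(b_0)+H_1(b_1)}2+\frac{c_3}4-o(1)\Big).$$

**The genie** Under prior $i$, consider the following equivariant rule. If one symbol has the unique largest multiplicity, give $b_i\gamma/n$ to every other symbol and the remainder to it. Otherwise output the uniform distribution.

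This rule fails to identify symbol $1$ with probability at most $e^{-cn}$, and its loss is always at most $n^C$. When it succeeds, the light symbols contribute at most $\lambda(H_i(b_i)+o(1))$ in expectation. Symbol $1$ contributes at most $\sup_{|s|\le C\lambda}f(1+s)$. As $f(1)=f'(1)=0$, this is below $c_3\lambda/16$ once $\lambda_0$ is small.

The permutation genie does at least as well as this rule at every $p$. Subtracting the average risks gives $R_f^{\rm perm}\ge c_3\lambda/8$.

### An Estimator for Finite Degree

Let $f(t)=c_*t\log t+\sum_{j=0}^mf_jt^j$ and $k\le n$. Set
$$T:=n^{1/(2m+3)},\qquad w:=T^{-1/(2m+2)},\qquad q^0_x:=\frac{N_x+1}{N+k}.$$
Let $\mathcal Q$ be the set of natural distributions $q\ge wq^0$. We estimate the loss uniformly over $\mathcal Q$ and minimize the estimate.

If $q$ equals $b/n$ on class $\mu$, that class contributes
$$\frac1n\Big(-c_*S_\mu^{(1)}\log b+\sum_{j=0}^mf_jS_\mu^{(j)}b^{1-j}\Big),\qquad S_\mu^{(j)}:=\sum_{x:N_x=\mu}\theta_x^j,$$
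to $D_f(p\|q)$, apart from a term independent of $q$. Replace $S_\mu^{(j)}$ by $\frac{(\mu+j)!}{\mu!}\Phi_{\mu+j}$ if $\mu\le T$, and by $\Phi_\mu(\mu+1)^j$ otherwise. Let $\hat p$ minimize the resulting sum over $\mathcal Q$.

For any fixed $B_0$, the following hold with probability at least $1-n^{-B_0}$.

- $N\le2n$, and $\theta_x\le C\ell(N_x+1)$ for all $x$.
- If $N_x>T$, then $|\theta_x/(N_x+1)-1|\le C\sqrt{\ell/T}$.
- For $\mu\le T$ and $j\le m$, the estimate of $S_\mu^{(j)}$ has error at most $CT^m\sqrt{n\ell}$.

The first two are Chernoff bounds. For the third, the error is a sum of $k\le n$ independent centered terms. Those with $\theta_x>4T$ vanish with overwhelming probability. The rest are bounded by $CT^m$, so Hoeffding's inequality applies.

On this event, every $q\in\mathcal Q$ has $w(\mu+1)/3\le b\le n$ on class $\mu$. The estimated objective therefore has uniform error at most
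$$C\ell^2w^{-m}\big(T^{-1/2}+T^{m+1}n^{-1/2}\big)\le C\ell^2w.$$

Let $q^\dagger$ be the natural genie's choice. Then $(1-w)q^\dagger+wq^0\in\mathcal Q$. By convexity, its loss exceeds the genie's by at most $wD_f(p\|q^0)\le Cw\ell^m$, since $p_x/q_x^0\le C\ell$. The excess loss of $\hat p$ on this event is thus at most $Cw\ell^m$.

Off the event, the loss is at most $C((N+k)/w)^m$. For large $B_0$, its contribution is negligible by Cauchy-Schwarz. Hence $R_f^{\rm nat}(n,k)\le n^{-c}$.

The two equivalences in Theorem 3 follow by taking $k=n^2$ and $k=n$ in the lower bounds, and using $R^{\rm perm}\le R^{\rm nat}$. □
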